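\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{maintheorem}{Theorem}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\CondP}[2]{\mathbb{P}\left[#1\,\middle\vert\,#2\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\underline{\ell}}
\newcommand{\lmax}{\overline{\ell}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Strategic Learning and the Power of an Uninformed Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strategic agents repeatedly guess a binary state, using one private signal each and the past guesses of their neighbors. Mossel, Sly and Tamuz showed that, with non-atomic private beliefs, they learn the state in every Nash equilibrium on every infinite, connected, undirected network of bounded degree.

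We show that this is false for correlated equilibria. Suppose that signals are bounded and agents are sufficiently patient. On the grid, and on every infinite, connected, undirected doubling network, a mediator can make all the agents converge to the wrong action with positive probability. He knows nothing about the state, and only sends one private message to each agent before play. We determine, up to its boundary, the set of error probabilities that he can induce in this setting: he can produce any consensus that is accurate enough to outweigh a single private signal.
\end{abstract}

\section{Introduction}

Consider a large society whose members choose, day after day, between two practices, one of which is better. Each member starts with a weak private indication of which it is, and afterwards sees only what a few neighbors do. An outsider would like the society to adopt the first practice. He does not know which is better, and everybody knows that he does not. He cannot pay anyone, and he will never observe anything. All he can do is to hand out some sealed envelopes before the first day. Can he affect what the society eventually does?

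Without the outsider, this is the game of Mossel, Sly and Tamuz~\cite{MST15}. They prove that on infinite {\em egalitarian} networks, which include all connected undirected graphs of bounded degree, agents with non-atomic private beliefs converge to the correct action in every Nash equilibrium. This holds however weak the signals are and however patient the agents. With the outsider, the question is whether the same is true in every {\em correlated} equilibrium~\cite{Aumann74}. One might expect so. The envelopes say nothing about the state, and the agents have nothing to coordinate on, since an agent's payoff depends only on the state and on her own actions.

We show that the answer is no. Let $e_s$ be the probability that the agents converge to the wrong action when the state is $s\in\{0,1\}$. Suppose that the likelihood ratio of a private signal ranges between $\lmin>0$ and $\lmax<\infty$. A consensus outweighs every private signal when
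\begin{align}\label{eq:strict}
  e_0<\lmin\,(1-e_1)\qquad\mbox{and}\qquad \lmax\, e_1<1-e_0 .
\end{align}
Our main result (Theorem~\ref{thm:main}) is that, for sufficiently patient agents, {\em every} such pair $(e_0,e_1)$ arises in a correlated equilibrium. This holds on every infinite, connected, undirected graph that is {\em doubling}, a class of egalitarian graphs that contains all the grids $\Z^k$. Conversely, every equilibrium consensus on an infinite graph satisfies the weak form of~\eqref{eq:strict} (Proposition~\ref{prop:converse}). On large finite doubling graphs the same pairs can be approximated (Theorem~\ref{thm:finite}).

For example, let private beliefs be non-atomic with support $[0.4,0.6]$. In every Nash equilibrium on the grid the agents are eventually right. In a correlated equilibrium, patient agents can be eventually wrong with any probability below $0.4$. Alternatively, they can be made to adopt the outsider's preferred practice with probability arbitrarily close to $5/6$.

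Three restrictions should be kept in mind. The discount factor must be close to one, although the threshold depends on the graph only through its doubling constant. We do not treat all egalitarian graphs. Finally, as in~\cite{MST15}, we do not require threats to be credible; our equilibria use threats to discipline behavior in a bounded number of initial periods.

Section~\ref{sec:example} explains the ideas on the grid. Section~\ref{sec:model} defines the model, and Section~\ref{sec:cascade} proves the converse. Section~\ref{sec:construction} constructs the mediator, and Section~\ref{sec:nonlearning} proves the theorems. The lemmas are proved in the appendices.

\subsection{Related literature}

Rational agents who act repeatedly on a network were studied by Gale and Kariv~\cite{GK03} and by Rosenberg, Solan and Vieille~\cite{RSV09}, who prove agreement results. Mossel, Sly and Tamuz prove learning for myopic~\cite{MST14} and for strategic~\cite{MST15} agents. Both examples of non-learning in~\cite{MST15}, the royal family and the mad king, contain an agent who is observed by an unbounded number of others. Our examples live on networks where their theorem applies. We borrow from the mad king the idea of keeping an agent silent by threatening to deny her information. Later work, such as Huang, Strack and Tamuz~\cite{HST24}, studies the speed of learning when new signals arrive in every period. We know of no earlier study of correlated equilibria in the game of~\cite{MST15}.

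Condition~\eqref{eq:strict} is familiar from sequential learning, where it describes an information cascade~\cite{BHW92,SS00}. Mossel, Mueller-Frank, Sly and Tamuz~\cite{MMST20}, using a notion of Lobel and Sadler~\cite{LS15}, show in great generality that the action of an infinite herd is at least as accurate as the strongest private signal. Our converse is a version of their result and uses their argument. Our main theorem shows that, for correlated equilibria of patient agents, this bound cannot be improved even on the grid.

In information design the designer controls an experiment on the state~\cite{KG11}; Arieli, Gradwohl and Smorodinsky~\cite{AGS23} study how such a designer can steer a herd. Our mediator has no access to the state. That a correlation device together with cheap talk can substitute for an informed mediator goes back to Forges~\cite{Forges90}; see also Vida and Forges~\cite{VF13}. Here there is no cheap talk. Every bit is a costly action, and agents must be nearly myopic in the long run, yet communication has to go on forever.

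Several of our tools are adapted from elsewhere. One-time pads, hidden check bits and permuted truth tables are standard in cryptography (see, e.g.,~\cite{IKMOP13}). Reducing errors by alternating AND and OR gates is due to Moore and Shannon~\cite{MS56} and Valiant~\cite{Valiant84}. Our artificial errors are in the spirit of lexicographic beliefs~\cite{BBD91}.

\section{An illustrative example}\label{sec:example}

Take the two dimensional grid, and let $S$ be the state. The argument for learning in~\cite{MST15} runs as follows. Distant agents eventually agree. Given $S$, their actions at any fixed time are independent. Hence the consensus is a function of $S$, and that function must be the identity.

With a mediator, this argument says only that the consensus is a function of $S$ and of the mediator's coins. So let him secretly choose between being honest and rigging the result. Define the {\em official state} $\theta$ to be $S$ if he is honest, and a value of his choice otherwise. We will make the agents learn $\theta$ and almost nothing else. If rigging is rare enough then they will willingly play $\theta$.

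The first step is to produce evidence about $\theta$. At widely spaced {\em stations}, a row of agents conducts an encrypted poll of its members' signals, while everyone else plays $0$. The last agent in the row decodes the result with a table that she found in her envelope. A rigged table looks exactly like an honest one.

The second step is harder. The polls sometimes err, and the grid has to reconcile them. An agent who is caught between two conflicting reports may be nearly indifferent, and will then use her private signal. Such actions carry evidence about $S$ that the mediator does not control. We therefore arrange that, after an initial phase, {\em no agent is ever in doubt}, at any history that has positive probability.

To this end we rank all the reports, and each agent repeats the highest ranked one that has reached her. Designated agents combine pairs of reports into more accurate ones of higher rank. The mediator makes the ranking credible by adding errors of his own, far more often to low ranks than to high ranks. Whatever conflicting reports an agent has seen, by far the likeliest explanation is then that the top report is right and the others were corrupted.

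\section{Model}\label{sec:model}

\subsection{Informational structure}

The state $S$ is uniform on $\{0,1\}$. Given $S=s$, the private signals $W_i$ are i.i.d.\ with law $\mu_s$, where $\mu_0\neq\mu_1$ are mutually absolutely continuous. Let $\ell=d\mu_1/d\mu_0$, and let $\lmin<1<\lmax$ be its essential infimum and supremum. We assume throughout that signals are {\em bounded}, meaning that $\lmin>0$ and $\lmax<\infty$. The theorem of~\cite{MST15} requires $\ell(W_i)$ to be non-atomic. Our results hold with or without this assumption.

\subsection{The social network}

The agents are the vertices of a connected, undirected, locally finite graph $G$, with graph distance $\Delta$. Let $N(i)$ consist of $i$ and her neighbors. The graph is {\em $d$-doubling} if, for every real $r>0$, every ball of radius $2r$ can be covered by $d$ balls of radius $r$. Taking $r=1/2$ gives $|N(i)|\le d$, so such a graph is $(d,1)$-egalitarian in the sense of~\cite{MST15}.

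\subsection{The game}

Before play, each agent $i$ privately receives a message $M_i$. The family $(M_i)$ has a commonly known law, and is jointly independent of the state and the signals. At each time $t=0,1,\ldots$ agent $i$ chooses an action $A^i_t\in\{0,1\}$. Her information $\cF^i_t$ is generated by $W_i$, $M_i$ and the actions taken in $N(i)$ before time $t$. Her utility is $(1-\lambda)\sum_t\lambda^t\,\P{A^i_t=S}$, where $\lambda\in(0,1)$.

\subsection{Equilibria}

A {\em correlated equilibrium} is a law for the messages together with a Nash equilibrium of the resulting game. When the messages are independent of each other, this is a mixed Nash equilibrium of the game in~\cite{MST15}.

An equilibrium has {\em outcome} $(e_0,e_1)\in[0,1]^2$ if the actions of all agents converge almost surely to a common limit $A$, and $\CondP{A\ne s}{S=s}=e_s$ for $s=0,1$. Learning is the outcome $(0,0)$.

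\section{The cascade region}\label{sec:cascade}

We first record the limits of what a mediator can do, following~\cite{MMST20}.

\begin{proposition}\label{prop:converse}
If a correlated equilibrium on an infinite graph has outcome $(e_0,e_1)$, then $e_0\le\lmin(1-e_1)$ and $\lmax e_1\le 1-e_0$.
\end{proposition}

\begin{proof}
From time $t$ on, agent $i$ could repeat her best guess given $\cF^i_t$. Hence
\begin{align*}
\E{\max_s\CondP{S=s}{\cF^i_t}}\le(1-\lambda)\sum_{t'\ge t}\lambda^{t'-t}\,\P{A^i_{t'}=S}.
\end{align*}
Letting $t\to\infty$, we see that no function of $(A,W_i)$ is a better guess than $A$. So for every measurable set $B$ of signals,
\begin{align*}
\CondP{A=1,\,W_i\in B}{S=0}\le\CondP{A=1,\,W_i\in B}{S=1}.
\end{align*}
Given $S$, the events $\{W_i\in B\}$ are independent. By Bessel's inequality, their covariances with $\{A=1\}$ tend to zero along any sequence of distinct agents. Thus $e_0\mu_0(B)\le(1-e_1)\mu_1(B)$ for all $B$, which is the first inequality. The second is symmetric.
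\end{proof}

We call the set of these pairs the {\em cascade region}. It is the closure of the set defined by~\eqref{eq:strict}.

\section{The mediator}\label{sec:construction}

Fix an infinite $d$-doubling graph and a pair $(e_0,e_1)$ satisfying~\eqref{eq:strict}, so that $e_0+e_1<1$. The mediator draws $\xi\in\{1,0,*\}$ with probabilities $e_0$, $e_1$ and $1-e_0-e_1$. The official state is $\theta=S$ if $\xi=*$, and $\theta=\xi$ otherwise. Thus $\CondP{\theta\neq s}{S=s}=e_s$. We call an action that differs from $\theta$ a {\em mistake}. All of the mediator's draws are independent unless stated otherwise, and $\oplus$ denotes addition modulo~$2$.

\subsection{Constants}

We will need a poll in which no single voter has any influence on the law of the result.

\begin{lemma}\label{lem:poll}
Let $0<q_0<q_1<1$. There is a $c>0$ such that, for all large $n$ and all $p_0,p_1\in[e^{-cn},1-e^{-cn}]$, some $\varphi:\{0,\ldots,n\}\to[0,1]$ satisfies
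\begin{align*}
\E{\varphi\big(j+\Bin(n-1,q_s)\big)}=p_s\qquad\mbox{for all }j,s\in\{0,1\}.
\end{align*}
\end{lemma}

Choose $\alpha\in(0,1/8]$ so small that $\omega=(1+4\alpha)/(1-4\alpha)\le3$ satisfies
\begin{align}\label{eq:alpha}
\omega^3e_0\le\lmin(1-e_1),\qquad \omega^3\,\lmax e_1\le1-e_0 .
\end{align}
Let $q_s=(1-\alpha)/2+\alpha\mu_s(\ell>1)$, and let $c$ be given by Lemma~\ref{lem:poll}. Put $\gamma=(1-e_0-e_1)\lmin/(4\lmax)$ and $\chi=d^{12}$. Choose a multiple $\Lambda$ of $10$ with $\alpha\gamma(\Lambda-4)>12$. Choose $\nu>0$ with $16\nu(2\chi(k+1))^4\le2^{k/2}$ for all $k\ge0$. For an integer $n$, set
\begin{align*}
m=3n,\qquad D=\Lambda m,\qquad\delta=e^{-cn/2},\qquad\beta=\delta^\nu,\qquad\eps=2^{d+9}\beta/\gamma .
\end{align*}
Fix $n$ so large that Lemma~\ref{lem:poll} applies and
\begin{align}\label{eq:n}
2^{-n}\le\alpha,\qquad4\delta^{1-1/\sqrt2}\le\delta^{1/4},\qquad2400D\eps\le\alpha .
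\end{align}
This is possible because $D$ grows linearly in $n$ while $\eps$ decays exponentially. It follows that $\delta,\beta,\eps\le1/200$. All these constants depend only on $\mu_0,\mu_1,e_0,e_1$ and $d$.

\subsection{Speakers and ranks}

Let $D_k=100^kD$.

\begin{lemma}\label{lem:speakers}
There are disjoint sets of agents $P_0,P_1,\ldots$, and for each $v\in P_k$ a geodesic of length $2D_k/5$ with midpoint $v$, called her axis, such that for all $k$:
\begin{enumerate}
\item[(a)] Distinct agents in $\bigcup_{j\ge k}P_j$ are at distance at least $D_k$.
\item[(b)] Every agent is within distance $5D_k$ of $P_k$.
\item[(c)] If $v\in P_{k+1}$, then the two points of her axis at distance $10D_k$ from $v$ are in $P_k$.
\end{enumerate}
\end{lemma}

The members of $P_k$ are the {\em speakers of level $k$}, and the two points in (c) are the {\em children} of $v$. By (a), a speaker has at most one parent.

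A ball of radius $12D_{k+1}$ is covered by $\chi$ balls of radius less than $D_k/2$, so it contains at most $\chi$ points of $P_k$. We can therefore color $P_k$ greedily with the colors $1,\ldots,\chi$, so that points of the same color are more than $12D_{k+1}$ apart. The {\em rank} of $v\in P_k$ is
\begin{align*}
\rho(v)=2\chi k+\mathrm{color}(v)+\chi\cdot\mathbf 1\{v\mbox{ has a parent}\}.
\end{align*}
Thus $k+1\le\rho(v)\le2\chi(k+1)$, and higher levels have higher ranks.

A speaker of level $k$ speaks at time $\tau_k$, where $\tau_0=2m$ and $\tau_{k+1}=\tau_k+10D_k$. Note that $\tau_k\le D_k$. We say that $v\in P_k$ {\em reaches} agent $i$ at time $\tau_k+\Delta(v,i)$. Let $t_i$ be the first time at which some speaker reaches $i$, so that $2m\le t_i\le6D$.

\begin{lemma}\label{lem:top}
For $t\ge t_i$, among the speakers who have reached $i$ by time $t$ there is a unique one of highest rank, denoted by $\tp(i,t)$. Moreover:
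\begin{enumerate}
\item[(a)] If $t\ge6D_{k+1}$ then the level of $\tp(i,t)$ exceeds $k$.
\item[(b)] Unless $i$ speaks at time $t$, some $j\in N(i)$ has $\tp(j,t-1)=\tp(i,t)$.
\item[(c)] If $v\in P_k$ then $\tp(v,\tau_k)=v$. If $k\ge1$, her children have distinct ranks, reach her at time $\tau_k$, and outrank all others except $v$ who have reached her by then. They are the tops, at time $\tau_k-1$, of her two neighbors on her axis.
\end{enumerate}
\end{lemma}

\subsection{Announcements}

Speaker $v$ will announce the bit $X_v=R_v\oplus\eta_v$, where $R_v$ is an estimate of $\theta$ and $\eta_v$ is an artificial error.

To define the estimates, the mediator draws a fair bit $b$ and sets $c_k=b\oplus(k\bmod2)$. The estimates of level $0$ will come from the stations. They will be independent given $(\theta,b)$, with
\begin{align}\label{eq:leaf}
\CondP{R_v\ne\theta}{\theta,b}=
\begin{cases}x_0:=\delta^{\sqrt2}&\mbox{if }\theta=c_0,\\ y_0:=\delta&\mbox{if }\theta\ne c_0.\end{cases}
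\end{align}
For $v\in P_k$ with children $u,u'$, let $R_v=\Maj(R_u,R_{u'},c_k)$. So the levels alternate between AND and OR gates.

To define the artificial errors, the mediator draws integers $K_1\ge K_2\ge K_3\ge0$ with probability proportional to $\beta^{h(K)}$, where
\begin{align*}
h(K)=K_1^4+K_2^3+K_3^2 .
\end{align*}
Let $\Sigma$ be the set of positive integers in $\{K_1,K_2\}\cup\{1,\ldots,K_3\}$. The bits $\eta_v$ with $\rho(v)\in\Sigma$ are independent and fair, and all the others are $0$.

The message of a speaker $v\in P_k$ with children $u,u'$ consists of three {\em keys}:
\begin{align*}
\eta_u\oplus\eta_v,\qquad\eta_{u'}\oplus\eta_v,\qquad c_k\oplus\eta_v .
\end{align*}
At time $\tau_k$ she adds the first two keys to the last actions of her neighbors in the directions of $u$ and $u'$. She plays the majority of the two results and the third key. If those neighbors played $X_u$ and $X_{u'}$, then she plays $X_v$.

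\subsection{Stations}

For $v\in P_0$, let $w_1,\ldots,w_{m+1},v$ be consecutive points on her axis. They form her {\em station}. We call $w_1,\ldots,w_m$ the {\em clerks} and $w_{m+1}$ the {\em encoder}. The $n$ clerks $w_1,w_4,\ldots,w_{3n-2}$ are {\em candidates}. Each candidate is privately appointed a {\em voter} with probability $\alpha$. Every clerk who is not a voter privately receives a fair {\em check bit}. The station works as follows.

\begin{itemize}
\item At time $0$, clerk $w_j$ plays a bit $a_j$. This is $\mathbf 1\{\ell(W_{w_j})>1\}$ if she is a voter, and her check bit otherwise.
\item At each time $t=1,\ldots,j-1$, clerk $w_j$ plays the last action of $w_{j-1}$ plus a fresh fair bit, a {\em pad}, which is part of her message. So by time $m$ the encoder has seen the vector $a\oplus\kappa\in\{0,1\}^m$, where $\kappa$ is determined by the pads.
\item The encoder's message is a uniformly random permutation $\sigma$ of $\{0,1\}^m$. At times $m,\ldots,2m-1$ she plays the image $z$ under $\sigma$ of the vector that she saw.
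\item The speaker's message is the table $F(\cdot)=g(\sigma^{-1}(\cdot)\oplus\kappa)$, for a function $g:\{0,1\}^m\to\{0,1\}$ defined next. At time $2m$ she plays $X_v=F(z)$, which equals $g(a)$.
\end{itemize}

Given $(\xi,b)$, the value $S=s$ determines $\theta$, and so~\eqref{eq:leaf} prescribes a probability $p_s$ that $R_v=1$. Let $\varphi$ be given by Lemma~\ref{lem:poll} for these $p_0,p_1$. It depends only on $(\xi,b)$, so the mediator knows it. He draws $U_v$ uniformly from $[0,1]$. Call $a\in\{0,1\}^m$ {\em valid} if it agrees with all the check bits. For valid $a$ let
\begin{align*}
g(a)=\eta_v\oplus\mathbf 1\{U_v\le\varphi(a_1+a_4+\cdots+a_{3n-2})\}.
\end{align*}
At most $2^n$ of the $2^{3n}$ vectors are valid. On the other vectors, $g$ is chosen uniformly at random subject to being {\em balanced}, that is, taking each value $2^{m-1}$ times. For $v\in P_0$ we define $R_v=X_v\oplus\eta_v$.

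\subsection{Strategies}

The periods in which a clerk or an encoder acts as above are her {\em working periods}. All other periods $t<t_i$ of any agent $i$ are {\em silent}. This timetable is deterministic and commonly known. Agents not mentioned so far receive an empty message.

The prescribed strategy of agent $i$ is as follows. She plays $0$ in silent periods, and works and speaks as described above. At every other time $t\ge t_i$ she copies the last action of a fixed $j\in N(i)$ given by Lemma~\ref{lem:top}(b). One rule overrides these: if a neighbor of $i$ plays $1$ in one of that neighbor's silent periods, then $i$ plays $0$ forever after.

Call a strategy {\em compliant} if it is the prescribed one, except that a voter may choose her action at time $0$ in any way. By Lemma~\ref{lem:top} and induction, compliant play gives
\begin{align*}
A^i_t=X_{\tp(i,t)}\qquad\mbox{for all }t\ge t_i .
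\end{align*}

\subsection{Properties of the construction}

Fix an agent $i$, and let all the others follow their prescribed strategies. Call a pure strategy of $i$ {\em quiet} if it plays $0$ in all silent periods. Every pure strategy $Q$ has a quiet version, which agrees with $Q$ in the other periods. Once $i$ breaks her silence, her neighbors play only zeros. Hence whatever she knows at a given time under $Q$ is a function of what she knows at that time under its quiet version.

We say that $i$ {\em tampers} if she disobeys in a working period, other than by her choice as a voter at time $0$. Her {\em record} $Y_i$ consists of $W_i$, her message if she is a clerk or an encoder, and the actions taken in working periods by the members of $N(i)$. For a speaker of level $0$ we instead let $Y_i=W_i$, and treat the pair $(F,z)$ separately. Let $\cH=\sigma(S,\xi,b,\eta)$, where $\eta=(\eta_v)$.

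\begin{lemma}\label{lem:record}
Let $i$ use a quiet strategy.
\begin{enumerate}
\item[(a)] The law of $Y_i$ given $\cH$ depends only on $S$, and its likelihood ratio lies in $[\lmin/\omega,\,\omega\lmax]$. Also $\CondP{\theta=s}{Y_i}\ge\gamma$ for $s=0,1$.
\item[(b)] Given $\cH$ and $Y_i$, the bits $(R_v)_{v\in P_0}$ are independent. They have the law~\eqref{eq:leaf}, except that if $i$ tampers, then the bit of her own station takes each value with probability within $2\alpha$ of $1/2$.
\item[(c)] If $i\in P_0$, then the law of her pair $(F,z)$ given $\cH$, $Y_i$ and $(R_v)_{v\in P_0}$ depends only on $X_i$.
\end{enumerate}
\end{lemma}

By (c), when computing posteriors we may treat a speaker of level $0$ as observing $X_i$ in place of $(F,z)$, and we do so from now on. Everything that a quiet agent ever observes is then a function of $Y_i$, $b$, $\eta$ and $(R_v)_{v\in P_0}$.

The next lemma says that, whatever an agent does, she prefers to match $\theta$.

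\begin{lemma}\label{lem:cost}
For every pure strategy of $i$, every $t$ and every $B\in\cF^i_t$,
\begin{align*}
4\alpha\,\P{B,\,A^i_t\ne\theta}\le\P{B,\,\theta=S}-\P{B,\,A^i_t=S}\le\P{B,\,A^i_t\ne\theta}.
\end{align*}
\end{lemma}

The last lemma is the heart of the construction. It says that an agent who has been reached is never in doubt.

\begin{lemma}\label{lem:confidence}
If $i$ is compliant and $t\ge t_i$, then almost surely
\begin{align*}
\CondP{A^i_t\ne\theta}{\cF^i_t}\le\eps^{\rho(\tp(i,t))}.
\end{align*}
\end{lemma}

\section{Non-learning}\label{sec:nonlearning}

\subsection{Infinite graphs}

\begin{maintheorem}\label{thm:main}
Fix bounded private signals, an integer $d$, and a pair $(e_0,e_1)\in[0,1]^2$ satisfying~\eqref{eq:strict}. There is a $\lambda_0<1$ such that, for every $\lambda\in(\lambda_0,1)$, every infinite, connected, undirected, $d$-doubling network has a correlated equilibrium with outcome $(e_0,e_1)$. The messages have bounded length, and neither they nor the strategies depend on $\lambda$.
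\end{maintheorem}

Together with Proposition~\ref{prop:converse}, this shows that on each such network the outcomes of correlated equilibria, over all discount factors, form a dense subset of the cascade region.

\begin{proof}
We use the messages and strategies of Section~\ref{sec:construction}. By Lemma~\ref{lem:top}(a), an agent's top has level $k$ in at most $6D_{k+1}$ periods. So by~\eqref{eq:n},
\begin{align}\label{eq:sum}
\sum_{t\ge t_i}\eps^{\rho(\tp(i,t))}\le\sum_{k\ge0}6D_{k+1}\eps^{k+1}\le1200D\eps\le\alpha/2 .
\end{align}
By Lemma~\ref{lem:confidence} and the Borel--Cantelli lemma, every agent's actions converge almost surely to $\theta$. The outcome is therefore $(e_0,e_1)$.

It remains to rule out profitable deviations. Choose $\lambda_0<1$ such that
\begin{align*}
\lambda_0^D\ge\frac12\qquad\mbox{and}\qquad\frac{4\alpha\gamma x_0^{\chi}}{1-\lambda_0}\ge6D+1,
\end{align*}
and let $\lambda>\lambda_0$. Fix an agent $i$.

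The prescribed strategy is the best compliant one. Indeed, a voter's choice at time $0$ does not affect her actions at times $1,\ldots,t_i-1$. By Lemma~\ref{lem:record}(b) it does not affect the joint law of $S$ and the announcements, and hence her later payoffs. At time $0$ it is optimal to follow her signal, since her message is independent of $(S,W_i)$.

Now let $Q$ be any pure strategy of $i$, and let $Q'$ be the compliant strategy that votes as $Q$ does. Let $B_t$ be the event that $Q$ first departs from $Q'$ at time $t$. It belongs to $\cF^i_t$ under both strategies. Let
\begin{align*}
L_t(Q)=\sum_{t'\ge t}\lambda^{t'-t}\,\CondP{A^i_{t'}\ne\theta}{B_t}
\end{align*}
be computed under $Q$, and define $L_t(Q')$ likewise. By Lemma~\ref{lem:cost}, $Q$ is no better than $Q'$ if $4\alpha L_t(Q)\ge L_t(Q')$ whenever $\P{B_t}>0$. By Lemma~\ref{lem:confidence} and~\eqref{eq:sum},
\begin{align}\label{eq:onpath}
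L_t(Q')\le\max\{t_i-t,0\}+\alpha .
\end{align}
There are three cases.

{\em Case 1: $t\ge t_i$.} By Lemma~\ref{lem:confidence}, the departure is itself a mistake with conditional probability at least $1/2$. So $4\alpha L_t(Q)\ge2\alpha\ge L_t(Q')$.

{\em Case 2: $t$ is a working period.} Then $i$ belongs to the station of some $v\in P_0$. Thus $t_i\le3m+1$ and $L_t(Q')\le4m$. Under the quiet version of $Q$, the event $B_t$ is determined by $Y_i$, and on it she tampers. No speaker other than $v$ reaches her by time $D/2$, so until then she knows only a function of $(Y_i,X_v)$. By Lemma~\ref{lem:record}(a) and (b), on $B_t$ each value of $\theta$ has probability at least $\gamma/\omega\ge\gamma/3$ given this information. Counting only the periods $2m,\ldots,D/2-1$, we get
\begin{align*}
4\alpha L_t(Q)\ge4\alpha\cdot\frac\gamma3\cdot\frac12\left(\frac D2-2m\right)=\frac{\alpha\gamma(\Lambda-4)}{3}\,m>4m .
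\end{align*}

{\em Case 3: $t$ is a silent period.} Her neighbors play $0$ from time $t+1$ on. So on $B_t$ she never knows more than she would know under $Q'$ at time $t+1\le6D$. That knowledge is a function of $Y_i$, $b$, $\eta$ and the bits $R_v$ of the speakers of level $0$ within distance $6D$. There are at most $\chi$ such speakers. By Lemma~\ref{lem:record}(b), their bits take every possible joint value with conditional probability at least $x_0^\chi$. So each value of $\theta$ has posterior probability at least $\gamma x_0^\chi$ forever, and
\begin{align*}
4\alpha L_t(Q)\ge\frac{4\alpha\gamma x_0^\chi}{1-\lambda}\ge6D+1\ge L_t(Q').
\end{align*}
This completes the proof.
\end{proof}

\subsection{Finite graphs}

\begin{maintheorem}\label{thm:finite}
In the setting of Theorem~\ref{thm:main}, let $\lambda\in(\lambda_0,1)$ and $\epsilon>0$. Every finite, connected, undirected, $d$-doubling network with sufficiently many agents has a correlated equilibrium whose outcome is within $\epsilon$ of $(e_0,e_1)$ in each coordinate.
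\end{maintheorem}

\begin{proof}
Let $k^*$ be the largest $k$ for which $6D_k$ is at most the diameter. Since degrees are bounded, $k^*$ tends to infinity with the number of agents. Every vertex has another at distance $3D_{k^*}$, so the proof of Lemma~\ref{lem:speakers} yields $P_0,\ldots,P_{k^*}$. The members of $P_{k^*}$ are within $6D_{k^*+1}$ of each other, and so have distinct ranks. Hence Lemma~\ref{lem:top} holds, with (a) restricted to $k<k^*$. The remaining lemmas are unchanged.

The periods in which the top has level $k^*$ add at most $\eps^{k^*+1}/(1-\lambda)$ to $L_t(Q')$. For large $k^*$ this is at most $\alpha/2$. So~\eqref{eq:onpath} still holds, and the strategies form an equilibrium. All agents eventually repeat the announcement of highest rank, which differs from $\theta$ with probability at most $\eps^{k^*+1}$.
\end{proof}

\section{Conclusion}

\subsection{Summary}

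An egalitarian network guarantees learning when agents randomize independently. On doubling networks, with bounded signals and patient agents, this guarantee does not survive correlation. The only constraint that remains on a consensus is the one that holds in every network: it must outweigh a single private signal.

\subsection{Extensions and open problems}

Beyond bounding the degrees, we used the doubling property only to bound the number of ranks in each level. We do not know whether Theorem~\ref{thm:main} holds on all egalitarian graphs, or even on regular trees. We also do not know whether the threats that enforce silence can be made credible, or how patient the agents must be. In particular, for fixed signals, is there a positive discount factor below which agents on the grid learn in every correlated equilibrium?

\begin{thebibliography}{99}

\bibitem{AGS23} I.~Arieli, R.~Gradwohl and R.~Smorodinsky. Herd design. {\em American Economic Review: Insights}, 5, 2023.

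\bibitem{Aumann74} R.~J. Aumann. Subjectivity and correlation in randomized strategies. {\em Journal of Mathematical Economics}, 1:67--96, 1974.

\bibitem{BHW92} S.~Bikhchandani, D.~Hirshleifer and I.~Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. {\em Journal of Political Economy}, 100:992--1026, 1992.

\bibitem{BBD91} L.~Blume, A.~Brandenburger and E.~Dekel. Lexicographic probabilities and choice under uncertainty. {\em Econometrica}, 59:61--79, 1991.

\bibitem{Forges90} F.~Forges. Universal mechanisms. {\em Econometrica}, 58:1341--1364, 1990.

\bibitem{GK03} D.~Gale and S.~Kariv. Bayesian learning in social networks. {\em Games and Economic Behavior}, 45:329--346, 2003.

\bibitem{HST24} W.~Huang, P.~Strack and O.~Tamuz. Learning in repeated interactions on networks. {\em Econometrica}, 92:1--27, 2024.

\bibitem{IKMOP13} Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, C.~Orlandi and A.~Paskin-Cherniavsky. On the power of correlated randomness in secure computation. In {\em Theory of Cryptography Conference}, 2013.

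\bibitem{KG11} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. {\em American Economic Review}, 101:2590--2615, 2011.

\bibitem{LS15} I.~Lobel and E.~Sadler. Information diffusion in networks through social learning. {\em Theoretical Economics}, 10:807--851, 2015.

\bibitem{MS56} E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. {\em Journal of the Franklin Institute}, 262, 1956.

\bibitem{MMST20} E.~Mossel, M.~Mueller-Frank, A.~Sly and O.~Tamuz. Social learning equilibria. {\em Econometrica}, 88:1235--1267, 2020. arXiv:1207.5895.

\bibitem{MST14} E.~Mossel, A.~Sly and O.~Tamuz. Asymptotic learning on Bayesian social networks. {\em Probability Theory and Related Fields}, 158:127--157, 2014.

\bibitem{MST15} E.~Mossel, A.~Sly and O.~Tamuz. Strategic learning and the topology of social networks. {\em Econometrica}, 83:1755--1794, 2015. arXiv:1209.5527.

\bibitem{RSV09} D.~Rosenberg, E.~Solan and N.~Vieille. Informational externalities and emergence of consensus. {\em Games and Economic Behavior}, 66:979--994, 2009.

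\bibitem{SS00} L.~Smith and P.~S{\o}rensen. Pathological outcomes of observational learning. {\em Econometrica}, 68:371--398, 2000.

\bibitem{Valiant84} L.~G. Valiant. Short monotone formulae for the majority function. {\em Journal of Algorithms}, 5:363--366, 1984.

\bibitem{VF13} P.~Vida and F.~Forges. Implementation of communication equilibria by correlated cheap talk: the two-player case. {\em Theoretical Economics}, 8:95--123, 2013.

\end{thebibliography}

\appendix

\section{Polls without influence}

\begin{proof}[Proof of Lemma~\ref{lem:poll}]
For a function $\varphi$, write $E_j(q)=\E{\varphi(j+\Bin(n-1,q))}$ and $\Phi(q)=\E{\varphi(\Bin(n,q))}$. Then $\Phi=(1-q)E_0+qE_1$ and $\Phi'=n(E_1-E_0)$. So it suffices to arrange that $\Phi(q_s)=p_s$ and $\Phi'(q_s)=0$ for $s=0,1$.

Let $\varphi^0(k)$ equal $p_1$ if $k>n(q_0+q_1)/2$ and $p_0$ otherwise, and let $\Phi^0$ be the corresponding polynomial. By Hoeffding's inequality there is a $c>0$, depending only on $q_0$ and $q_1$, such that $\Phi^0(q_s)-p_s$ and $(\Phi^0)'(q_s)$ are $O(e^{-2cn})$, uniformly in $p_0,p_1$. Let $\sum_{r=0}^3\psi_rq^r$ be the polynomial with these values and derivatives at $q_0$ and $q_1$. Its coefficients are also $O(e^{-2cn})$. Put
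\begin{align*}
\varphi(k)=\varphi^0(k)-\sum_{r=0}^3\psi_r\binom kr\Big/\binom nr .
\end{align*}
The ratio of binomial coefficients lies in $[0,1]$, and has mean $q^r$ when $k\sim\Bin(n,q)$. So $\Phi$ has the required values and derivatives, and for large $n$ the function $\varphi$ takes values in $[0,1]$.
\end{proof}

\section{Speakers}

\begin{proof}[Proof of Lemma~\ref{lem:speakers}]
We first fix $k^*$ and construct $P_{k^*},\ldots,P_0$, in this order. We use only that every vertex has another at distance $3D_{k^*}$. Call a vertex {\em $k$-central} if it is the midpoint of a geodesic of length $2D_k/5$. For $k\le k^*$, every vertex is within $D_k/5$ of a $k$-central one.

Suppose that the levels above $k$ have been chosen. Put the children of the members of $P_{k+1}$, if any, into $P_k$. They are $k$-central, since we can use segments of their parents' axes. A child is at distance $10D_k$ from her parent and $20D_k$ from her sibling, and at least $80D_k$ from every other speaker chosen so far. So (a) holds. Now add to $P_k$ a maximal set of further $k$-central vertices subject to (a) and to disjointness, and choose axes.

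By maximality, every vertex is within $1.2D_k$ of a speaker of level at least $k$. Apply this to a vertex $i$ and to a vertex at distance $3D_k$ from $i$. We obtain two distinct speakers, both within $4.2D_k$ of $i$. They are too close to each other to both have level above $k$. This proves (b).

Finally let $k^*\to\infty$. For each vertex and each level there are finitely many possibilities for membership and axis. So along a subsequence, each of these choices is eventually constant. Each instance of (a), (b), (c) and of disjointness involves finitely many choices, and hence holds in the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Some speaker of level $k+1$ reaches $i$ by time $\tau_{k+1}+5D_{k+1}\le6D_{k+1}$. Suppose that two speakers of level $k$ and of equal rank have reached $i$ by time $t$. One of them is farther than $6D_{k+1}$ from $i$. So $t>6D_{k+1}$, and neither has the highest rank. This proves uniqueness and (a).

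For the rest, note that any speaker who has reached a member of $N(i)$ by time $t-1$ has reached $i$ by time $t$. For (b), let $v=\tp(i,t)$. Take $j=i$ if $v=i$, and otherwise let $j$ be a neighbor of $i$ who is closer to $v$. Then $v$ has reached $j$ by time $t-1$, and so is her top.

For (c), the only speaker of level at least $k$ who has reached $v$ by time $\tau_k$ is $v$ herself. Those of level $k-1$ are the ones within distance $10D_{k-1}$. Of these, only the two children of $v$ have a parent, so they outrank the others. They have different colors, and reach $v$ at time $\tau_k$. At time $\tau_k-1$, the neighbor of $v$ on the axis in the direction of one child has been reached by that child, but not by the other child or by $v$.
\end{proof}

\section{What one agent can find out}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
Since $i$ is quiet, no threat is carried out. The set $N(i)$ meets at most one station. It contains at most one candidate, because candidates are at distance at least $3$ from each other.

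Suppose first that $i\in P_0$. She is adjacent to no clerk. Condition on the state, the signals and all the mediator's draws except her station's $\sigma$. Permutations of $\{0,1\}^m$ act transitively on the pairs $(F,z)$ with $F$ balanced and $F(z)=X_i$. So her pair is uniform on this set. Since $X_i=g(a)$ does not depend on $\sigma$, this proves (c).

Suppose next that $i\notin P_0$. Condition on $\cH$, her message, and all the signals, appointments, check bits, variables $U_v$ and functions $g$. Every working action of another clerk after time $0$ contains a fresh pad. If $i$ is not the encoder, the string $z$ is the image of a vector under an independent uniform permutation. So those of these bits that she observes are independent and fair.

In either case, then, $Y_i$ is a function of $W_i$, her message as a clerk or encoder, the time $0$ actions of the other clerks in $N(i)$, and independent noise. The law of these given $\cH$ depends only on $S$. The dependence is through $W_i$ and the action of at most one candidate, whose likelihood ratio lies between $(1-\alpha)/(1+\alpha)$ and its inverse. This proves the first part of (a). Since $\xi$ is independent of $(S,Y_i)$ and $\omega\le3$,
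\begin{align*}
\CondP{\theta=s}{Y_i}\ge\P{\xi=*}\,\CondP{S=s}{Y_i}\ge\gamma .
\end{align*}

We turn to (b). Given $\cH$, different stations use independent signals and draws, and $Y_i$ involves at most one of them. This gives independence. Fix a station, and let $a$ be its vector of prescribed time $0$ actions, with $i$'s actual choice if she is one of its voters. This vector is valid. The speaker announces $g(a\oplus\zeta)$, where $\zeta$ is a function of $Y_i$ that is non-zero exactly when $i$ tampers with this station. Indeed, disobedience by clerk $w_j$ at time $t$ flips coordinate $j-t$, and an encoder who sees $y$ and plays $z$ produces $\zeta=y\oplus\sigma^{-1}(z)$.

Let $\zeta=0$. Given $\cH$ and $Y_i$, the bits of the candidates outside $N(i)$ are independent, each equal to $1$ with probability $q_S$. At most one candidate is in $N(i)$, so~\eqref{eq:leaf} follows from Lemma~\ref{lem:poll}.

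Let $\zeta\ne0$, and let $j$ be its first non-zero coordinate. Then $a\oplus\zeta$ is valid only if $w_j$ is a voter. This is impossible if $w_j=i$. Otherwise it has conditional probability at most $\alpha/(\alpha+(1-\alpha)/2)\le2\alpha$, even if $i$ saw $a_j$. On an invalid vector, $g$ takes each value with probability within $2^{-n}$ of $1/2$, given the valid vectors and its values on them. So the announcement takes each value with probability within $\alpha+2^{-n}\le2\alpha$ of $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $\mathcal G$ be generated by $\theta$, $Y_i$, $b$, $\eta$ and $(R_v)_{v\in P_0}$, under the quiet version of the strategy. Both $B$ and $A^i_t$ are $\mathcal G$-measurable.

Given $\theta=1$, the odds of $S=1$ are $(1-e_1):e_0$. By Lemma~\ref{lem:record}, conditioning further on $Y_i$ multiplies them by at least $\lmin/\omega$. The bit of a station with which she tampered multiplies them by at least $1/\omega$, and the remaining variables leave them unchanged. By~\eqref{eq:alpha}, the odds of $S=\theta$ given $\mathcal G$ are at least $\omega$. The case $\theta=0$ is symmetric. Thus $2\,\CondP{S=\theta}{\mathcal G}-1\in[4\alpha,1]$. The lemma follows from the identity
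\begin{align*}
\mathbf 1\{\theta=S\}-\mathbf 1\{A^i_t=S\}=\big(2\cdot\mathbf 1\{\theta=S\}-1\big)\,\mathbf 1\{A^i_t\ne\theta\}.
\end{align*}
\end{proof}

\section{Nobody is ever in doubt}

We first show that genuine errors are very rare, then compare the probabilities of artificial errors, and finally prove Lemma~\ref{lem:confidence}. Throughout, play is compliant. By Lemma~\ref{lem:record}(b), $(\Sigma,\eta)$ is independent of $\theta$, $b$ and the estimates $(R_v)$.

For $v\in P_k$, let $x_k$ and $y_k$ be the values of $\CondP{R_v\ne\theta}{\theta,b}$ when $\theta=c_k$ and when $\theta\ne c_k$, respectively. Put $y_{-1}=1$. If $v$ has children $u,u'$, define her {\em pattern}
\begin{align*}
\Pi_v=(R_u\oplus R_v,\ R_{u'}\oplus R_v,\ c_k\oplus R_v)\in\{000,001,010,100\}.
\end{align*}

\begin{lemma}\label{lem:genuine}
The sequence $y_k$ is decreasing, and $x_k\le y_k$. If $v\in P_k$ has rank $\rho$, then $y_k\le\beta^{4\rho^4}y_{k-1}$. If $k\ge1$, then $\Pi_v$ is independent of $\theta$ and takes each of its four values with probability at least $y_{k-1}/3$.
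\end{lemma}

\begin{proof}
The two children of a speaker have disjoint sets of descendants, so their estimates are independent given $(\theta,b)$. As $c_{k+1}\ne c_k$, we get $x_{k+1}=y_k^2$ and $y_{k+1}=1-(1-x_k)^2\in[x_k,2x_k]$. Hence $y_k^2\le y_{k+2}\le2y_k^2$, and induction from~\eqref{eq:leaf} gives
\begin{align*}
\delta^{2^{k/2}}\le y_k\le\tfrac12(4\delta)^{2^{k/2}}\qquad(k\ge0).
\end{align*}
By~\eqref{eq:n} it follows that $y_k/y_{k-1}\le\delta^{2^{k/2}/4}$ for all $k\ge0$. By the choice of $\nu$ this is at most $\beta^{4\rho^4}$. Also $x_k\le y_{k+1}\le y_k$.

Complementing $b$ and all the estimates carries their law given $\theta=0$ to their law given $\theta=1$, and preserves $\Pi_v$. So $\Pi_v$ is independent of $\theta$. The values $000$ and $001$ each have probability at least $(1-\delta)^2/2$. The event $\theta=c_k$ shows that $010$ and $100$ each have probability at least $y_{k-1}(1-y_{k-1})/2$.
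\end{proof}

\begin{lemma}\label{lem:artificial}
Let $\rho\ge1$, let $J$ be a set of at most two integers greater than $\rho$, and let $r>\max(J\cup\{\rho\})$. Put $\pi=\P{\Sigma=J\cup\{1,\ldots,\rho-1\}}$. Then
\begin{align*}
\P{J\cup\{\rho\}\subseteq\Sigma}\le8\beta^\rho\pi,\qquad
\P{r\in\Sigma}\le8\beta^\rho\pi,\qquad
\P{J\subseteq\Sigma}\le8\beta^{-3\rho^4}\pi .
\end{align*}
\end{lemma}

\begin{proof}
Let $Z$ be the normalizing constant of the law of $K$. For a set $I$ of at most three positive integers, let $K^I$ list its elements in decreasing order, padded with zeros. If $I\subseteq\Sigma$ then $K\ge K^I$ in each coordinate. So
\begin{align*}
\P{I\subseteq\Sigma}\le(1-\beta)^{-3}\beta^{h(K^I)}/Z\le8\beta^{h(K^I)}/Z .
\end{align*}
Let $K^*$ list $J$ in decreasing order, padded with copies of $\rho-1$. Then $\pi\ge\beta^{h(K^*)}/Z$.

We use the inequality $(x+1)^j\ge(x^j+\cdots+x^2)+(x+1)$, valid for $x\ge0$ and $j\ge2$. With $x=\rho-1$ and $j=4-|J|$ it gives $h(K^{J\cup\{\rho\}})\ge h(K^*)+\rho$. With $x=r-1$ and $j=4$ it gives $h(K^{\{r\}})\ge h(K^*)+\rho$. Finally, $h(K^*)\le h(K^J)+3\rho^4$.
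\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Let $v=\tp(i,t)$ have rank $\rho$ and level $k$. Let $H$ consist of $v$ and of all the speakers $\tp(j,t')$ with $j\in N(i)$ and $t_j\le t'<t$. All of them have reached $i$ by time $t$, so all but $v$ have rank below $\rho$. An agent's top changes only when its rank increases, so $|H|\le d\rho$.

Let $O$ consist of $(X_u)_{u\in H}$ and of $i$'s keys, if she has any. Her information is a function of $(Y_i,O)$. By Lemma~\ref{lem:record}, $Y_i$ and $O$ are independent given $\theta$, and $\CondP{\theta=s}{Y_i}\ge\gamma$. Fix a value $o$ of $O$ that has positive probability, and let $s$ be the value that it assigns to $A^i_t=X_v$. We will show that
\begin{align}\label{eq:ratio}
\CondP{O=o}{\theta\ne s}\le2^{|H|+9}\beta^\rho\,\CondP{O=o}{\theta=s}.
\end{align}
The posterior probability of a mistake is then at most $2^{d\rho+9}\beta^\rho/\gamma\le\eps^\rho$, as required. Note that a mistake requires $R_v\ne\theta$ or $\rho\in\Sigma$.

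{\em Case A: $i$ has no keys, or has spoken by time $t$.} If she has keys, then $H$ contains her and her children, by Lemma~\ref{lem:top}(c). Given their announcements, her keys and her pattern $\Pi_i$ determine each other. Let $E$ be the event that $\Pi_i$ takes the value determined by $o$. If she has no keys, let $E$ be the sure event. Her level, if any, is at most $k$. So by Lemma~\ref{lem:genuine}, $E$ is independent of $\theta$ and has probability $p\ge y_{k-1}/3$. Hence $y_k\le3\beta^{4\rho^4}p\le p/2$.

Apply Lemma~\ref{lem:artificial} with $J=\emptyset$. Its first and third bounds give
\begin{align*}
\CondP{O=o}{\theta\ne s}\le p\,\P{\rho\in\Sigma}+y_k\le32\beta^\rho\pi p .
\end{align*}
Now condition on $\theta=s$. With probability at least $\pi(p-y_k)$, the event $E$ occurs, $R_v=s$, and $\Sigma=\{1,\ldots,\rho-1\}$. In that case $X_v=s$, and the other announcements in $H$ are independent fair bits. So $\CondP{O=o}{\theta=s}\ge2^{-|H|-1}\pi p$, and~\eqref{eq:ratio} follows.

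{\em Case B: $i$ has keys and speaks after time $t$.} By Lemma~\ref{lem:top}(c), her children have distinct ranks, which lie strictly between $\rho$ and $\rho(i)$. Let $J$ be the set of ranks of those children whose key is $1$ in $o$. If $O=o$, then either $\eta_i=1$, so that $\rho(i)\in\Sigma$, or $\eta_i=0$, so that $J\subseteq\Sigma$. Since $y_k\le\beta^{4\rho^4}$, Lemma~\ref{lem:artificial} with $r=\rho(i)$ gives
\begin{align*}
\CondP{O=o}{\theta\ne s}
&\le\P{\rho(i)\in\Sigma}+\P{J\cup\{\rho\}\subseteq\Sigma}+y_k\,\P{J\subseteq\Sigma}\\
&\le24\beta^\rho\pi .
\end{align*}
Now condition on $\theta=s$, and let $k'$ be the level of $i$. With probability at least $\pi/4$, we have that $\Sigma=J\cup\{1,\ldots,\rho-1\}$, that $R_v=s$, and that $c_{k'}$ equals the third key in $o$. In that case $\eta_i=\eta_v=0$. So $X_v$, the third key, and any of the first two keys that is $0$ in $o$, all agree with $o$. The other coordinates of $O$, of which there are at most $|H|+1$, are independent fair bits. So $\CondP{O=o}{\theta=s}\ge2^{-|H|-3}\pi$, and~\eqref{eq:ratio} follows again.
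\end{proof}

\end{document}
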